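# Mellin Moments and the Optimal Memory of Subspace Updates for Poisson Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic approximation (SA) algorithm of Wang and Chi tracks a $K$-dimensional nonnegative subspace of $\mathbb R^N$ from Poisson counts. Its subspace update uses the entire history, and its memory-limited version replaces the likelihood by a bound whose gap does not vanish. We ask how many running statistics are needed to perform this update with excess loss at most $\epsilon$. For every fixed $K\ge2$, the answer is**

$$
(1+o(1))\,\frac{NK}{(K-1)!}\left(\frac{\log(1/\epsilon)}{2\pi}\right)^{2K-2}.
$$

**This number is attained by running averages of localized Mellin moments, on streams of any length and with no lower bound on the rates. No continuously updated summary, linear or not, attains a smaller constant. For streams of sufficiently large polynomial length, the optimal number of bits is of order $N\log^{2K-1}(1/\epsilon)$. Bounding the rates away from zero exactly halves the exponent $2K-2$. As an application, the whole trajectory of the SA algorithm can be reproduced to any inverse-polynomial accuracy in polylogarithmic memory.**

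***Index Terms*—Poisson data, subspace tracking, approximate sufficient statistics, Mellin transform, memory lower bounds.**

## I. Introduction

Many subspace trackers alternate between encoding a new observation and refitting the subspace to all coefficients computed so far. Under Gaussian noise the refit is a least squares problem, and a few running averages determine it exactly [2], [3]. Under Poisson noise the refit involves $\sum_n y_{n,i}\log(\mathbf d^T\mathbf a_n)$, in which the unknown row $\mathbf d$ does not separate from the past coefficients $\mathbf a_n$.

Wang and Chi [1] give two algorithms for the Poisson model. The SA algorithm stores everything and solves the refit exactly. Its memory-limited version stores $O(K)$ numbers per row and minimizes a converse Jensen bound. The gap of that bound is a constant depending on an assumed range $[a,b]$ of the rates. This raises the question of what lies between the two algorithms: *how quickly can the gap be closed by storing more statistics, and which statistics should be stored?*

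The closest earlier method is that of Huggins, Adams and Broderick [4], who replace a log-likelihood by a polynomial and store its moments. For the logarithm, the required degree grows like a power of $b/a$, so this approach becomes expensive as rates approach zero. Lie and Munteanu [5] study Poisson regression with the identity link and covariates of arbitrary sign. They prove nearly linear lower bounds in the stream length and, under a condition on the data, construct coresets of size polynomial in $1/\epsilon$. For $\ell_p$ losses in fixed dimension, Li, Lin and Woodruff [6] obtain polynomial bounds that are tight up to logarithms. When $K=2$, the gradient of our loss involves the Cauchy kernel, whose separable approximation is governed by Zolotarev numbers [7], [8]. To our knowledge, even the order of the memory needed for the nonnegative Poisson update was not known.

We determine this memory, including its leading constant. It equals the volume of an explicit region in a space whose coordinates are log-ratios of coefficients and their dual frequencies. The upper bound stores one Mellin moment per unit of volume. The lower bound shows that later observations can test every such moment.

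Online EM [9] and stochastic gradient methods [10] reach stationary points on i.i.d. data in bounded memory. Bounded memory also suffices for logarithmic regret in online portfolio selection [11]. These guarantees are complementary to ours, since they do not require solving the refit to a prescribed accuracy on every stream.

Several of our tools are borrowed. The continuous memory model and its treatment by the Borsuk–Ulam theorem follow [12], [13]. Probing an optimizer with appended data is a standard streaming reduction [14]. The trace argument for counting dimensions goes back to Landau [15]; see [16] for the spectrogram version. Shifting the domain away from the logarithmic singularity is as in [5], and the separation of near and far cells is in the spirit of [17].

Section II formulates the problem, Section III gives the algorithm, and Section IV states the memory bounds. Section V concludes, and the appendices contain the proofs.

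*Notations:* Put $q=K-1$. A position $u\in\mathbb R^q$ is extended by $u_K=0$, and a frequency $\omega\in\mathbb R^q$ by $\omega_K=-\sum_{k<K}\omega_k$. We write

$$
\rho(u)=\max_{k\le K}u_k-\min_{k\le K}u_k,\qquad |\omega|=\sum_{k\le K}|\omega_k|,\qquad p_k(u)=\frac{e^{u_k}}{\sum_{j\le K}e^{u_j}}.
$$

The first two are norms on $\mathbb R^q$. Throughout, $\epsilon$ is sufficiently small and $L=\log(1/\epsilon)$ is a natural logarithm. The positive constants $C,\kappa$ and those in $O(\cdot)$ may change from line to line. They depend only on parameters declared fixed.

## II. Signal Model and Problem Statement

The observations $\mathbf y_n\in\{0,\dots,Y\}^N$ are modeled as Poisson vectors with rates $\mathbf D\mathbf a_n$. The bound $Y$ is assumption A3 of [1]. At time $t$, the SA algorithm computes

$$
\hat{\mathbf a}_t=\operatorname*{argmin}_{\mathbf a\in\mathbb R_+^K}\ -\log\mathrm{Pois}(\mathbf y_t;\hat{\mathbf D}_{t-1}\mathbf a)+\mu\|\mathbf a\|_2^2. \tag{1}
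$$

With $\mathbf a_n=\hat{\mathbf a}_n$, it then takes the $i$th row of $\hat{\mathbf D}_t$ to minimize over $\mathbb R_+^K$

$$
\Phi_{t,i}(\mathbf d)=\mathbf s_t^T\mathbf d-\frac1t\sum_{n=1}^t y_{n,i}\log(\mathbf d^T\mathbf a_n)+\lambda\|\mathbf d\|_2^2,\qquad \mathbf s_t=\frac1t\sum_{n=1}^t\mathbf a_n. \tag{2}
$$

Terms with $y_{n,i}=0$ are omitted from the logarithmic sum.

Differentiating (1) along the ray through its minimizer gives $2\mu\|\hat{\mathbf a}_t\|_2^2\le NY$. We may therefore normalize the coefficients to $[0,1]^K$, at the cost of rescaling $\mathbf d$ and $\lambda$. As in [1, Proposition 1], we regard the coefficients as inputs to the update. A *stream* is any sequence of pairs $(\mathbf y_n,\mathbf a_n)$ with $\mathbf a_n\in[0,1]^K$, where $\mathbf a_n\ne0$ whenever $\mathbf y_n\neq0$. We fix $K\ge2$, $Y\ge1$ and $\lambda>0$.

A *tracker* starts from a fixed state and follows deterministic rules

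$$
\mathbf z_t=\mathsf U_t(\mathbf z_{t-1},\mathbf y_t,\mathbf a_t),\qquad \tilde{\mathbf D}_t=\mathsf O_t(\mathbf z_t)\in\mathbb R_+^{N\times K}.
$$

It is *$\epsilon$-accurate up to time $M$* if its rows satisfy, on every stream,

$$
\Phi_{t,i}(\tilde{\mathbf d}_{t,i})\le\min_{\mathbf d\in\mathbb R_+^K}\Phi_{t,i}(\mathbf d)+\epsilon\qquad(t\le M,\ i\le N). \tag{3}
$$

We measure memory in two ways.

- The tracker uses *$m$ statistics* if $\mathbf z_t\in\mathbb R^m$ and each $\mathsf U_t$ is continuous. Continuity prevents packing the history into the digits of one number.
- The tracker uses *$m$ bits* if $\mathbf z_t\in\{0,1\}^m$. No continuity is required.

The output maps $\mathsf O_t$ are arbitrary in both models. Any method that minimizes a surrogate built from running averages of continuous functions belongs to the first model.

## III. Proposed Algorithm Based on Mellin Moments

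### A. Logarithmic Coordinates

For a positive vector $\mathbf a$, let $u(\mathbf a)=(\log(a_k/a_K))_{k<K}$. Then

$$
\frac{d_ka_k}{\mathbf d^T\mathbf a}=p_k\big(u(\mathbf d)+u(\mathbf a)\big),\qquad e^{\mathrm i\omega^Tu(\mathbf a)}=\prod_{k\le K}a_k^{\mathrm i\omega_k}.
$$

The gradient of the likelihood is thus a convolution in these coordinates, and its Fourier modes are Mellin monomials.

The following intuition guides our choice of moments. A mode of frequency $\omega$ changes the gradient by about $e^{-\pi|\omega|/2}$, and changes the excess loss by the square of this amount. Samples near $u$ must be resolved in all $q$ directions only when all $K$ terms of $\mathbf d^T\mathbf a$ are comparable. At a minimizer, such samples have total weight at most about $e^{-\rho(u)}$. The relevant pairs should therefore form the region

$$
\Omega_L=\{(u,\omega):\rho(u)+\pi|\omega|\le L\}.
$$

### B. Memory-Limited Subspace Update

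Set $R=L^{4/5}$, $H=L^{3/5}$, $P=R+2H$ and $\epsilon_0=\epsilon/L$. Replace each nonzero coefficient vector by $\bar{\mathbf a}=\mathbf a+\epsilon_0^2\|\mathbf a\|_\infty\mathbf 1$. Then $u(\bar{\mathbf a})$ lies in $\mathcal U=\{u:\rho(u)\le3L\}$.

The *cells* are indexed by the points $c\in R\mathbb Z^q$ with $\rho(c)\le4L$. The functions

$$
\chi_c(u)=\prod_{k<K}\min\Big\{1,\Big(\tfrac{R+1}2-|u_k-c_k|\Big)_+\Big\}
$$

are continuous and sum to one on $\mathcal U$. Each is supported in $c+Q$, where $Q=[-\frac{R+1}2,\frac{R+1}2]^q$.

Let $\Lambda_c$ consist of those $\omega\in(2\pi/P)\mathbb Z^q$ for which

$$
\pi|\omega|\le(L-\rho(c))_++20R\qquad\text{or}\qquad\Big(|\omega|\le3L\ \text{ and }\ \min_{k\le K}|\omega_k|\le2H\Big). \tag{4}
$$

The *moments* of a measure $\nu$ on $\mathcal U$ are the numbers $\int\chi_c(u)e^{\mathrm i\omega^Tu}\,d\nu$, for all cells $c$ and all $\omega\in\Lambda_c$. Given $\mathbf s\in[0,1]^K$, define

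$$
\Psi_\nu(\mathbf d)=\mathbf s^T\mathbf d-\int\log\Big(\sum_{k\le K}d_ke^{u_k}\Big)d\nu(u)+\lambda\|\mathbf d\|_2^2,\qquad \mathbf d\in\mathcal D=[\epsilon_0,\infty)^K.
$$

**Algorithm 1** Mellin-Moment Subspace Update

> For $t=1,2,\dots$:
>
> 1. Update the running average $\mathbf s_t$.
> 2. For each row $i$, update the moments of $\nu_{t,i}=\frac1t\sum_{n\le t}y_{n,i}\delta_{u(\bar{\mathbf a}_n)}$. Each moment is a running average.
> 3. For each row $i$, choose any nonnegative measure $\nu'$ on $\mathcal U$ with the stored moments. Output the minimizer of $\Psi_{\nu'}$ on $\mathcal D$, with $\mathbf s=\mathbf s_t$.

Step 3 is feasible because $\nu_{t,i}$ is one such measure. The moments determine the total mass, so $\nu'$ has mass at most $Y$. The next two propositions, proved in Appendix A, give the accuracy and the size of this summary.

**Proposition 1.** *Let $\nu,\nu'$ be nonnegative measures on $\mathcal U$ of mass at most $Y$, whose moments differ by at most $\epsilon^3$. If $\mathbf d'$ minimizes $\Psi_{\nu'}$ on $\mathcal D$, then $\Psi_\nu(\mathbf d')\le\min_{\mathcal D}\Psi_\nu+\epsilon/2$.*

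**Proposition 2.** *The moments amount to at most $(1+O(L^{-1/5}))\mathcal V(L)$ real numbers, where*

$$
\mathcal V(L):=\frac{\operatorname{vol}\Omega_L}{(2\pi)^q}=\frac{K}{(K-1)!}\Big(\frac L{2\pi}\Big)^{2K-2}.
$$

*Remark:* By Carathéodory's theorem, $\nu'$ can be chosen with at most $\sum_c|\Lambda_c|$ atoms. At a further factor $K$ in memory, one can maintain these atoms directly, eliminating one through a linear dependence whenever there are too many. Step 3 is then a convex problem of the form (2) on a small weighted buffer.

### C. Extension to Missing Data

Let $o_{n,i}\in\{0,1\}$ indicate the observed entries. Replace $y_{n,i}$ by $o_{n,i}y_{n,i}$, and in row $i$ replace $\mathbf s_t$ by $\frac1t\sum_no_{n,i}\mathbf a_n$. This adds $K$ statistics per row and leaves both propositions unchanged. Since full observation is a special case, Theorems 1–3 below also hold with missing data.

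## IV. Memory Analysis

Our main theorem shows that Algorithm 1 is optimal to leading order. The estimates in Theorems 1–3 are uniform over $N\le\exp(L^{4/5})$. Their proofs are in Appendix B.

**Theorem 1.** *Let $\epsilon^{-K-2}\le M\le\infty$. The least number of statistics used by a tracker that is $\epsilon$-accurate up to time $M$ is*

$$
\big(1+O(L^{-1/5})\big)\,\frac{NK}{(K-1)!}\Big(\frac{\log(1/\epsilon)}{2\pi}\Big)^{2K-2}.
$$

*Algorithm 1 attains this bound.*

Equivalently, the best accuracy achievable for one row with $m$ statistics is

$$
\exp\left[-(2\pi+o(1))\Big(\frac{(K-1)!\,m}{K}\Big)^{1/(2K-2)}\right].
$$

For $K=2$ this is $e^{-(1+o(1))\pi\sqrt{2m}}$. In particular, no surrogate built from a fixed finite set of continuous statistics can close the gap in [1, Proposition 1].

**Theorem 2.** *Let $M=\lceil\epsilon^{-\alpha}\rceil$ for a fixed $\alpha\ge K+2$. The least number of bits used by a tracker that is $\epsilon$-accurate up to time $M$ is $\Theta(NL^{2K-1})$.*

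The memory-limited algorithm of [1] is derived under two further assumptions, A1 and A2, which we state in the following form.

*Bounded rates:* The rows, including the competitors in (3), are restricted to a fixed compact set $\mathcal C$. The coefficients lie in a fixed compact set $\mathcal A$, and $0<a\le\mathbf d^T\mathbf a\le b$ on $\mathcal C\times\mathcal A$.

**Theorem 3.** *Let $M$ be as in Theorem 2. Under bounded rates, $O(NL^{K-1})$ statistics suffice, as do $O(NL^K)$ bits. Both orders are necessary for $\mathcal C=[\gamma,1/\gamma]^K$ and $\mathcal A=\{\mathbf a\in[0,1]^K:\|\mathbf a\|_\infty\ge1/4\}$, for every sufficiently small fixed $\gamma>0$.*

The upper bound in Theorem 3 is the polynomial method of [4], applied after a normalization. The matching lower bound shows that bounded rates halve the exponent of Theorem 1, and do no more.

We finally return to the full algorithm. There, an error in one subspace update changes all later coefficients.

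**Theorem 4.** *Fix also $N,\mu,\mathbf D_0$ and $a,\alpha>0$. Suppose that the SA algorithm on $\mathbf y_1,\dots,\mathbf y_M$ satisfies $\hat{\mathbf d}_{t,i}^T\hat{\mathbf a}_n\ge a$ whenever $y_{n,i}>0$ and $n\le t+1$. Starting from the same $\mathbf D_0$, alternate the encoding step (1) with Algorithm 1, using $\epsilon=M^{-C}$ for a sufficiently large constant $C$. Then, for $M\ge2$,*

$$
\max_{t\le M}\|\tilde{\mathbf D}_t-\hat{\mathbf D}_t\|_F\le M^{-\alpha}.
$$

*The memory used is $O(\log^{2K-2}M)$ statistics, or $O(\log^{2K-1}M)$ bits.*

The hypothesis of Theorem 4 is assumption A2 of [1] along the exact trajectory. The data need not be independent or stationary, so abrupt changes of the subspace are allowed.

## V. Conclusion

We have determined the trade-off between memory and accuracy for the Poisson subspace update, with the sharp constant for real statistics and the sharp order for bits. The results are asymptotic in $\epsilon$ for fixed rank, and we make no claim about numerical performance at moderate accuracy. The lower bounds concern deterministic updates that accept arbitrary coefficient streams. They leave open whether the memory in Theorem 4 can be reduced by using the fact that the coefficients come from (1).

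## Appendix A: Proofs of Propositions 1 and 2

Call a quantity *negligible* if it is at most $e^{-\kappa H^2}$. Since $H^2=L^{6/5}$, it remains negligible after multiplication by $e^{O(L)}$.

Let $W$ be the convolution of the indicator of $[-P/2,P/2]^q$ with the standard Gaussian density. It is entire, and for real $v,\xi$,

$$
\sum_{j\in\mathbb Z^q}W(v+Pj)=1,\qquad W(v)\le e^{-(\|v\|_\infty-P/2)_+^2/2},\qquad |W(v-\mathrm i\xi)|\le e^{\|\xi\|_2^2/2}W(v). \tag{5}
$$

Suppose that $|g(v)|\le e^{\|v\|_\infty}$. The $P$-periodization of $Wg$ has Fourier coefficients

$$
\hat g(\omega)=P^{-q}\int W(v)g(v)e^{-\mathrm i\omega^Tv}\,dv,\qquad \omega\in(2\pi/P)\mathbb Z^q.
$$

For $v\in Q$ and $j\neq0$, we have $\|v+Pj\|_\infty-P/2\ge H\|j\|_\infty/2$. By (5), the periodization therefore differs negligibly from $g$ on $Q$. We also have

$$
P^{-q}\int W(v)e^{\|v\|_\infty}dv\le Ce^{P/2}. \tag{6}
$$

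**Lemma 1.** *Let $w\in\mathbb R^K$ be a probability vector, and let $g_w(v)=1/\sum_jw_je^{v_j}$.*

*(i) For $g(v)=e^{v_k}$, we have $\sum_\omega|\hat g(\omega)|\le e^R$, and the sum over $|\omega|>H$ is negligible.*

*(ii) For $0\le l\le2L$, we have $\sum_{|\omega|\ge l}|\hat g_w(\omega)|\le\frac12e^{R-\pi l/2}$.*

*(iii) If $w_k<e^{-5R}$ and $|\omega_k|>H$ for some $k\le K$, then $|\hat g_w(\omega)|$ is negligible.*

*Proof.* For (i), shift the contour from $v$ to $v-\mathrm i\omega$. Equations (5) and (6) give $|\hat g(\omega)|\le Ce^{P/2-\|\omega\|_2^2/2}$, and both claims follow by summation.

For the other parts we choose $\xi'\in\mathbb R^K$ and shift along $v-\mathrm i\tau\xi$, $0\le\tau\le1$, where $\xi_j=\xi'_j-\xi'_K$. Then $\omega^T\xi=\sum_{j\le K}\omega_j\xi_j'$. The denominator of $g_w$ has modulus $|\sum_jw_je^{v_j-\mathrm i\tau\xi'_j}|$.

For (ii), take $\xi_j'=(\pi/2-1/L)\operatorname{sgn}\omega_j$. The last sum has real part at least $\sin(1/L)/g_w(v)$. Hence

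$$
|\hat g_w(\omega)|\le CLe^{P/2}e^{-(\pi/2-1/L)|\omega|}.
$$

The sum over $|\omega|\ge l$ is at most $L^Ce^{P/2-\pi l/2}$. This suffices because $P/2=R/2+H$.

For (iii), restrict the integral to $B=[-2R,2R]^q$, which changes it negligibly. Take $\xi'=(H/K)\operatorname{sgn}(\omega_k)\mathbf e_k$. Throughout the shift, the denominator has modulus at least $\frac12e^{-2R}-e^{-3R}\ge e^{-3R}$ for $v\in B$.

By the divergence theorem, the $\tau$-derivative of the shifted integral is an integral over $\partial B$. It is negligible because $|W|\le e^{(H^2-R^2)/2}$ there. At $\tau=1$ we have $\|\xi\|_2^2\le H^2/K\le\omega^T\xi$, so the normalized integral is at most $e^{3R-H^2/(2K)}$. □

The next lemma gives an error proportional to the function being approximated. This is what allows the error to enter the excess loss quadratically.

**Lemma 2.** *Fix a cell $c$, a probability vector $w$ and $b\in\mathbb R^K$. Put*

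$$
\phi(v)=g_w(v)\sum_kb_kw_ke^{v_k},\qquad \eta_c=e^{-7R-(L-\rho(c))_+/2}.
$$

*There is a trigonometric polynomial $\tilde\phi$ with frequencies in $\Lambda_c$, whose coefficients have absolute sum at most $e^{2R}\|b\|_\infty$, such that on $Q$*

$$
|\phi-\tilde\phi|\le\mathbf 1\{\min_kw_k\ge e^{-5R}\}\,\eta_c|\phi|+\epsilon^3\|b\|_\infty.
$$

*Proof.* Write $\phi=\ell g_w$. On $Q$ we have $|\ell|\le e^R|\phi|\le e^R\|b\|_\infty$. Let $\tilde\ell$ be the Fourier sum of $\ell$ over $|\omega|\le H$. For a Fourier sum $\tilde g$ of $g_w$, to be chosen, set $\tilde\phi=\tilde\ell\tilde g$. Then

$$
\phi-\tilde\phi=\ell(g_w-\tilde g)+(\ell-\tilde\ell)\tilde g.
$$

Lemma 1 gives the coefficient bound, and shows that the second term is $\|b\|_\infty$ times a negligible quantity.

If $\min_k w_k\ge e^{-5R}$, let $\tilde g$ be the sum over $\pi|\omega|\le(L-\rho(c))_++18R$. Part (ii) gives $|g_w-\tilde g|\le e^{-R}\eta_c$.

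Otherwise choose $k$ with $w_k<e^{-5R}$, and sum over $|\omega|\le2L$, $|\omega_k|\le H$. Parts (ii) and (iii) give $|g_w-\tilde g|\le e^R\epsilon^\pi$, and $e^{2R}\epsilon^\pi=o(\epsilon^3)$.

In both cases the frequencies of $\tilde\ell\tilde g$ satisfy (4). □

*Proof of Proposition 1.* Let $\mathbf d$ minimize $\Psi_\nu$ on $\mathcal D$, and put $x=u(\mathbf d)$. The optimality conditions read

$$
\int p_k(x+u)\,d\nu\le s_kd_k+2\lambda d_k^2,
$$

with equality if $d_k>\epsilon_0$. Consequently,

$$
d_k\le C,\qquad\int p_k(x+u)\,d\nu\le Cd_k. \tag{7}
$$

The same holds for $(\mathbf d',\nu')$.

Put $z(u)=\sum_kd'_ke^{u_k}/\sum_kd_ke^{u_k}$, and define

$$
\phi=z-1,\qquad\phi'=1-1/z,\qquad\psi=\phi-\phi'=\phi\phi'\ge0.
$$

The smaller of $|\phi|,|\phi'|$ is at most $\sqrt\psi$, so both are at most $\sqrt\psi+\psi$.

Let $\Delta=\mathbf d'-\mathbf d$. Optimality gives $\Delta^T\nabla\Psi_\nu(\mathbf d)\ge0\ge\Delta^T\nabla\Psi_{\nu'}(\mathbf d')$. Subtracting yields $\int\phi'd\nu'-\int\phi\,d\nu\ge2\lambda\|\Delta\|_2^2\ge0$. Therefore

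$$
E:=\int\phi\,d(\nu'-\nu)\ge\int\psi\,d\nu',\qquad E':=\int\phi'\,d(\nu'-\nu)\ge\int\psi\,d\nu. \tag{8}
$$

By convexity,

$$
\Psi_\nu(\mathbf d')-\Psi_\nu(\mathbf d)\le\Delta^T\nabla\Psi_\nu(\mathbf d')\le E'. \tag{9}
$$

We bound $E$ cell by cell. The function $v\mapsto\phi(c+v)$ has the form in Lemma 2, with $w_k=p_k(x+c)$ and $b_k=\Delta_k/d_k=O(1/\epsilon_0)$. Call $c$ *near* if $\min_kw_k\ge e^{-5R}$. There are at most $L^C$ cells, and the moments agree within $\epsilon^3$. Hence

$$
E\le\sum_{c\text{ near}}\int\chi_c\,\eta_c|\phi|\,d(\nu+\nu')+o(\epsilon). \tag{10}
$$

Near cells carry little mass. For such a cell, choose $k,j\le K$ with $c_k-c_j=\rho(c)$. Then

$$
d_k=d_j(w_k/w_j)e^{-\rho(c)}\le Ce^{5R-\rho(c)}.
$$

On $c+Q$ we have $p_k(x+u)\ge e^{-7R}$, so (7) gives $\int\chi_c\,d\nu\le Ce^{12R-\rho(c)}$. The moment with $\omega=0$ transfers this bound to $\nu'$, up to $\epsilon^3$. Thus

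$$
\eta_c^2\int\chi_c\,d(\nu+\nu')\le Ce^{-2R}\epsilon.
$$

Insert $\eta_c|\phi|\le\eta_c(\sqrt\psi+\psi)\le2\eta_c^2+\psi/4$ into (10). This gives

$$
E\le\tfrac14\int\psi\,d(\nu+\nu')+o(\epsilon).
$$

Exchanging $(\mathbf d,\nu)$ with $(\mathbf d',\nu')$ gives the same bound for $E'$. By (8), $E+E'\le\frac12(E+E')+o(\epsilon)$. Both terms are nonnegative, so $E'=o(\epsilon)$, and (9) finishes the proof. □

*Proof of Proposition 2.* Splitting according to the smallest of the $K$ coordinates gives $\operatorname{vol}\{\rho\le r\}=Kr^q$.

The condition $|\omega|\le2$ says that the positive entries among $\omega_1,\dots,\omega_q$ sum to at most one, and likewise the moduli of the negative entries. Its volume is therefore

$$
\sum_{j=0}^q\binom qj\frac1{j!(q-j)!}=\frac1{q!}\binom{2q}q.
$$

A beta integral now gives

$$
\operatorname{vol}\Omega_L=\int_0^LKqr^{q-1}\,\frac1{q!}\binom{2q}q\Big(\frac{L-r}{2\pi}\Big)^qdr=\frac{KL^{2q}}{q!\,(2\pi)^q}.
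$$

The moments at $\pm\omega$ are conjugate, so the number of reals stored is $\sum_c|\Lambda_c|$. The pairs $(c,\omega)$ belong to a lattice of covolume $(2\pi R/P)^q$. By (4), their lattice boxes lie in the union of $\Omega_{L+CR}$ and

$$
\{\rho(u)\le5L,\ |\omega|\le4L,\ \min_k|\omega_k|\le CR\}.
$$

The latter set has volume $O(RL^{2q-1})$. The claim follows from $R/L=H/R=L^{-1/5}$. □

## Appendix B: Proofs of Theorems 1–4

We use four classical facts.

**F1 (Borsuk–Ulam).** A continuous map from a sphere centered at the origin of an $n$-dimensional real normed space to $\mathbb R^m$, with $m<n$, identifies some antipodal pair.

**F2** [18]. Define $\mathcal Gf(u_0,\omega)=\int f(u)e^{-\|u-u_0\|_2^2/2-\mathrm i\omega^Tu}du$, and similarly for measures. There is a constant $C_q$ such that $C_q|\mathcal Gf|^2$ is a probability density whenever $\|f\|_2=1$. Its marginals are $|f|^2$ and $|\mathcal Ff|^2$, each convolved with the $\mathcal N(0,I/2)$ density. Here $\mathcal F$ is the unitary Fourier transform.

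**F3** [19]. There is a measure-preserving map from $[0,1]$ onto $[0,1]^q$ that is Hölder continuous with exponent $1/q$.

**F4.** Let $B$ be a fixed cube. The coefficients of a polynomial of degree at most $J\ge1$ have absolute sum at most $C^J$ times its $L^2(B)$ norm. This follows by expansion in Legendre polynomials.

### A. Streams That Lead to the Same State

Fix a tracker that is $\epsilon$-accurate up to time $\epsilon^{-K-2}$, and let $N\le e^R$. Consider two streams, labeled $\pm$, of the same length $T\le2N\epsilon^{-K}$, with binary counts and positive coefficient vectors. Suppose that they lead to the same state. Fix a row $i$, write $\mathbf s_\pm$ for the coefficient averages, and set

$$
\nu_\pm=\frac1T\sum_ny^\pm_{n,i}\delta_{u(\mathbf a_n^\pm)},\qquad\sigma=\nu_+-\nu_-,\qquad F_k(x)=\int p_k(x+u)\,d\sigma(u).
$$

**Lemma 3.** *For all $x\in\mathbb R^q$ and $k\le K$,*

$$
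|F_k(x)|\le C\sqrt\epsilon\,e^{\beta_k(x)},\qquad \beta_k(x)=\tfrac12\big(x_k+\max_{j\le K}x_j\big)-\min_{j\le K}x_j.
$$

*Proof.* We append the same suffix to both streams, chosen so that the sum of the two objectives is minimized at a prescribed point.

Let $\kappa_0=\min\{1,1/(64K\lambda)\}$. If $\kappa_0e^{-\rho(x)}<8\epsilon$, the claim follows from $|F_k|\le1$ and $\beta_k\ge\rho/2$. Otherwise choose $\mathbf d^\circ$ with $u(\mathbf d^\circ)=x$ and with largest entry either $\kappa_0$ or $\kappa_0/2$. Its smallest entry $d_{\min}$ is at least $4\epsilon$.

Put $S=\lceil16T/d_{\min}\rceil$, $t=T+KS$ and $\theta=T/S$. Then

$$
d_{\min}/17\le\theta\le d_{\min}/16,\qquad t\le2KS\le\epsilon^{-K-2}.
$$

For each $j\le K$, append $S$ observations with coefficient vector $\tau_j\mathbf e_j$. Give $\lceil Sd_j^\circ/2\rceil=:S\alpha_j$ of them the count vector $\mathbf e_i$, and give the others zero counts. Up to additive constants, the two objectives at time $t$, multiplied by $t/S$, are

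$$
\Phi_\pm(\mathbf d)=\sum_j(\tau_jd_j-\alpha_j\log d_j)+\theta\Big[\mathbf s_\pm^T\mathbf d-\int\log\Big(\sum_jd_je^{u_j}\Big)d\nu_\pm\Big]+\lambda'\|\mathbf d\|_2^2,
$$

where $\lambda'=\lambda t/S\le2K\lambda$. Choose

$$
\tau_j=\frac{\alpha_j}{d_j^\circ}+\frac{\theta}{2d_j^\circ}\int p_j(x+u)\,d(\nu_++\nu_-)-\frac\theta2(s_{+,j}+s_{-,j})-2\lambda'd_j^\circ.
$$

The first term lies in $[1/2,9/16]$, and each other term has modulus at most $1/16$. In view of their signs, $\tau_j\in[3/8,5/8]$, so the suffix is allowed. By construction, $\mathbf d^\circ$ minimizes the convex function $\Phi_++\Phi_-$.

Set $g_\pm(h)=\Phi_\pm(\mathbf d^\circ+hd_k^\circ\mathbf e_k)$. Then $g_\pm'(0)=\pm G$, where

$$
G=\tfrac\theta2\big[d_k^\circ(s_{+,k}-s_{-,k})-F_k(x)\big].
$$

For $|h|\le1/2$ we have $g_\pm''(h)\le4\alpha_k+4\theta+2\lambda'(d_k^\circ)^2\le Cd_k^\circ$.

The tracker returns the same row on both extended streams, and this row is $2K\epsilon$-optimal for both $\Phi_\pm$. Consequently,

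$$
\begin{aligned}
g_+(0)+g_-(0)&\le g_+(h)+g_-(-h)+4K\epsilon\\
&\le g_+(0)+g_-(0)+2hG+Cd_k^\circ h^2+4K\epsilon.
\end{aligned}
$$

Taking $h=\pm\sqrt{\epsilon/d_k^\circ}$ gives $|G|\le C\sqrt{\epsilon d_k^\circ}$. Thus

$$
\big|F_k(x)-d_k^\circ(s_{+,k}-s_{-,k})\big|\le C\sqrt{\epsilon d_k^\circ}\,/\,d_{\min}\le C\sqrt\epsilon\,e^{\beta_k(x)}.
$$

This holds for two values of $d_k^\circ$ whose ratio is two. Eliminating $s_{+,k}-s_{-,k}$ proves the lemma. □

**Lemma 4.** *For $L/2\le L'\le L$, we have $\sup_{\Omega_{L'}}|\mathcal G\sigma|\le L^Ce^{-(L-L')/2}$.*

*Proof.* We write a modulated Gaussian as a superposition of translates of $p_k$.

Let $\Pi=q!\prod_{j\le K}p_j$. The map $v\mapsto(p_1(v),\dots,p_q(v))$ has Jacobian $\prod_{j\le K}p_j$. Dirichlet's integral therefore gives

$$
\int\Pi(v)e^{\mathrm i\zeta^Tv}dv=\prod_{j\le K}\Gamma(1+\mathrm i\zeta_j). \tag{11}
$$

With $\partial_K=-\sum_{j<K}\partial_j$, direct differentiation gives $\Pi=(-1)^q\big(\prod_{j\ne k}\partial_j\big)p_k$ for every $k$.

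Fix $(u_0,\omega)\in\Omega_{L'}$, and choose $k\le K$ maximizing $u_{0,k}$. Define

$$
\psi_0(x)=(2\pi)^{-q/2}\int\frac{e^{-(\zeta-\omega)^T(\zeta-\omega)/2+\mathrm i\zeta^T(x+u_0)}}{\prod_{j\le K}\Gamma(1+\mathrm i\zeta_j)}\,d\zeta,\qquad\psi=\Big(\prod_{j\ne k}\partial_j\Big)\psi_0.
$$

The integrand is entire. For bounded real $r$, Stirling's formula gives $|1/\Gamma(r+\mathrm i\tau)|\le C(1+|\tau|)^Ce^{\pi|\tau|/2}$. Shifting $\zeta$ by $3\mathrm i(x+u_0)/\|x+u_0\|_2$ shows that $\psi_0$ and its derivatives of order at most $q$ are bounded by

$$
L^Ce^{\pi|\omega|/2}e^{-3\|x+u_0\|_2}. \tag{12}
$$

Integration by parts, Fubini's theorem and (11) now give

$$
\int\psi(x)p_k(x+u)\,dx=\int\psi_0(x)\Pi(x+u)\,dx=e^{-\|u-u_0\|_2^2/2-\mathrm i\omega^T(u-u_0)}.
$$

Hence $|\mathcal G\sigma(u_0,\omega)|=|\int\psi F_k|$. Our choice of $k$ ensures that $\beta_k(x)\le\rho(u_0)/2+2\|x+u_0\|_2$. Lemma 3 and (12) bound the integral by $L^C\sqrt\epsilon\,e^{(\rho(u_0)+\pi|\omega|)/2}$, as required. □

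### B. A Large Family of Streams

**Lemma 5.** *For $L/2\le L'\le L$, there is a real space $\mathcal W$ of bounded functions of integral zero, supported in $[-2L,2L]^q$, such that*

$$
\dim\mathcal W\ge(1-O(L^{-1/5}))\mathcal V(L'),\qquad\|f\|_\infty\le L^C\sup_{\Omega_{L'}}|\mathcal Gf|\quad(f\in\mathcal W).
$$

*Proof.* Take the pairs $(c,\omega)\in R\mathbb Z^q\times(2\pi/R)\mathbb Z^q$ with $\omega\ne0$ whose sup-norm neighborhood of radius $R$ lies in $\Omega_{L'}$. Their number is $J=(1+O(R/L))\mathcal V(L')$. The functions

$$
e_{c,\omega}(u)=R^{-q/2}e^{\mathrm i\omega^Tu}\,\mathbf 1\{u-c\in[-R/2,R/2)^q\}
$$

are orthonormal and have integral zero.

The density $|\mathcal Fe_{c,\omega}|^2$ is a product of translates of $2\sin^2(R\tau/2)/(\pi R\tau^2)$. By F2,

$$
C_q\int_{\Omega_{L'}}|\mathcal Ge_{c,\omega}|^2\ge1-O(R^{-2}).
$$

The span of these functions is closed under conjugation, so it has a real orthonormal basis. On the real span of that basis, the quadratic form $C_q\int_{\Omega_{L'}}|\mathcal Gf|^2$ has eigenvalues in $[0,1]$ and trace at least $(1-O(R^{-2}))J$. All but $O(J/R^2)$ eigenvalues are therefore at least $1/2$.

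Let $\mathcal W$ be the span of the corresponding eigenvectors. For $f\in\mathcal W$,

$$
\|f\|_\infty^2\le J\|f\|_2^2\le2JC_q\operatorname{vol}(\Omega_{L'})\sup_{\Omega_{L'}}|\mathcal Gf|^2.\qquad\square
$$

We next turn functions into streams. Let $B$ be a cube of side at most $4L$, and let $\mathcal W$ be any finite-dimensional real space of bounded functions on $B$ of integral zero. Give $\mathcal W^N$ the norm $\|\mathbf f\|=\max_i\|f_i\|_\infty$. Let $\mathsf h:[0,1]\to B$ be the rescaled map from F3, and put $T_0=\lceil\epsilon^{-K}\rceil$.

For $\|\mathbf f\|\le1/2$, let $r_{i,n}$ be the $n/T_0$ quantile of the density $1+f_i\circ\mathsf h$ on $[0,1]$. Form a stream of $N$ blocks, each of length $T_0$. The $n$th observation of block $i$ has count vector $\mathbf e_i$, and its coefficient vector is determined by

$$
u(\mathbf a)=\mathsf h(r_{i,n}),\qquad\|\mathbf a\|_\infty=1.
$$

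The density is at least $1/2$. Hence the coefficients depend continuously on $\mathbf f$, and consecutive quantiles are at most $2/T_0$ apart.

For the streams of $\mathbf f^+$ and $\mathbf f^-$, let $\sigma$ be the difference measure of row $i$. Every $O(L)$-Lipschitz function $\varphi$ satisfies

$$
\Big|N\int\varphi\,d\sigma-\frac1{\operatorname{vol}B}\int_B\varphi\,(f_i^+-f_i^-)\Big|\le CL^2T_0^{-1/q}\le\epsilon. \tag{13}
$$

**Lemma 6.** *Suppose that $\|\mathbf f^+-\mathbf f^-\|\le\delta<1$ whenever the two streams lead to the same state. A continuous tracker then uses at least $N\dim\mathcal W$ statistics. A binary tracker uses at least $N\dim\mathcal W\cdot\log_2(1/(2\delta))$ bits.*

*Proof.* Antipodal points on the sphere of radius $1/2$ are at distance one, so the first claim follows from F1. For the second, the set of $\mathbf f$ leading to any given state lies in a ball of radius $\delta$. These balls cover the ball of radius $1/2$, and comparing volumes gives the bound. □

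### C. Completion of the Proofs

*Proof of Theorem 1.* We first check the accuracy of Algorithm 1. For bounded $\mathbf d\in\mathcal D$,

$$
0\le\log\frac{\mathbf d^T\bar{\mathbf a}}{\mathbf d^T\mathbf a}\le C\epsilon_0.
$$

Thus $\Phi_{t,i}-\Psi_{\nu_{t,i}}$ is constant up to $O(\epsilon_0)$ on bounded subsets of $\mathcal D$.

The minimizer $\mathbf d^*$ of (2) satisfies $2\lambda\|\mathbf d^*\|_2^2\le Y$, by differentiation along its ray. Moving it to $\mathbf d^*+\epsilon_0\mathbf 1\in\mathcal D$ increases $\Phi_{t,i}$ by at most $C\epsilon_0$, because the logarithmic terms only improve. The output is bounded by (7). Proposition 1 therefore bounds its excess loss by $\epsilon/2+C\epsilon_0\le\epsilon$. Proposition 2 gives the number of statistics.

For the lower bound, take $\mathcal W$ from Lemma 5 and $B=[-2L,2L]^q$. If two streams of the family lead to the same state, then Lemma 4, (13) and Lemma 5 give

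$$
\|\mathbf f^+-\mathbf f^-\|\le L^CNe^{-(L-L')/2}. \tag{14}
$$

For $L'=L-4R$, the right side is at most $L^Ce^{-R}<1$. Lemma 6 gives the bound, since $\mathcal V(L')=(1-O(L^{-1/5}))\mathcal V(L)$. □

*Proof of Theorem 2.* Store sums instead of averages, rounding each real summand down to a multiple of $\epsilon^4$. Each sum takes $O(L+\log M)=O(L)$ bits. In Step 3, choose a measure of mass at most $Y$ that matches the stored moments within $2\epsilon^4$. The true measure is feasible, and Proposition 1 still applies. Rounding $\mathbf s_t$ changes the objective by $O(\epsilon^4)$ on bounded sets. This proves the upper bound.

For the lower bound, take $L'=L/2$. The right side of (14) is at most $\epsilon^{1/5}$, and $\dim\mathcal W\ge\kappa L^{2q}$. Apply Lemma 6. □

*Proof of Theorem 3.* Fix $\mathbf d_0\in\mathcal C$. Inside the logarithm, replace $\mathbf a$ by $\mathbf a'=\mathbf a/(\mathbf d_0^T\mathbf a)$, which changes (2) by a constant. The vectors $\mathbf a'$ lie in a bounded part of a $q$-dimensional affine space, and $\mathbf d^T\mathbf a'\in[a/b,b/a]$.

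On this interval, a Taylor polynomial of degree $O(L)$ about the midpoint approximates the logarithm within $\epsilon/(4Y)$. The resulting surrogate is determined by $O(L^q)$ monomial averages per row, and its minimizer over $\mathcal C$ has excess loss at most $\epsilon/2$. All monomials and coefficients are at most $e^{O(L)}$, so $O(L)$ bits per average suffice.

For the lower bound, let $\gamma\le\kappa_0/12$. When $\rho(x)\le1$, all comparison points in the proof of Lemma 3 lie in $\mathcal C$, and all coefficients used lie in $\mathcal A$. Equal states therefore imply $|F_K(x)|\le C\sqrt\epsilon$ for these $x$.

Take $B=[0,1]^q$ and $\bar p=(p_1,\dots,p_q)$. Let $\mathcal W$ consist of the functions $\mathsf P\circ\bar p$ of integral zero on $B$, where $\mathsf P$ is a real polynomial of degree at most $J$. Its dimension is $\binom{J+q}q-1$.

Suppose that $\mathbf f^\pm$ lead to the same state, and write $f=f_i^+-f_i^-=\mathsf P\circ\bar p$. With $z_j=e^{x_j}-1$, we have $p_K(x+u)=p_K(u)/(1+z^T\bar p(u))$. By (13), for any $r\le1/4$,

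$$
\Big|\int_B\frac{fp_K}{1+z^T\bar p}\Big|\le CN\sqrt\epsilon\qquad(\|z\|_\infty\le r).
$$

Since $|f|\le1$ and $|z^T\bar p|\le r$, the Taylor polynomial of degree $2J$ of this integral is bounded there by $CN\sqrt\epsilon+2r^{2J}$. Its coefficients are nonzero integer multiples of the moments $\int_Bfp_K\bar p^{\,\mathbf j}$. Applying F4 in the variable $z/r$ bounds each moment of degree at most $J$ by $C^J(Nr^{-J}\sqrt\epsilon+r^J)$.

Let $\|\mathsf P\|_1$ be the absolute sum of the coefficients of $\mathsf P$. The set $\bar p(B)$ contains a fixed cube, so F4 also gives $\|\mathsf P\|_1^2\le C^J\int_Bf^2p_K$. Expanding one factor $f$ into monomials, we obtain

$$
\|f\|_\infty\le\|\mathsf P\|_1\le C_1^J\big(Nr^{-J}\sqrt\epsilon+r^J\big),
$$

where $C_1\ge1$ does not depend on $r$.

Choose $r=1/(4C_1)$, and let $J$ be the largest integer with $(C_1/r)^J\le\epsilon^{-1/4}$. Then $J\ge\kappa L$ and $\|f\|_\infty\le\epsilon^\kappa$. Lemma 6 gives both lower bounds. □

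*Proof of Theorem 4.* We use a standard consequence of the optimality conditions. Suppose that $x$ and $\tilde x$ minimize convex functions $g$ and $\tilde g$ on the same convex set. If $\tilde g$ is $\beta$-strongly convex and both functions are differentiable at $x$, then

$$
\|\tilde x-x\|_2\le\|\nabla\tilde g(x)-\nabla g(x)\|_2/\beta. \tag{15}
$$

Put $e_t=\|\tilde{\mathbf D}_t-\hat{\mathbf D}_t\|_F$, so that $e_0=0$. The exact iterates are bounded, and the rates appearing in their gradients are at least $a$. Hence there is a constant $e_*>0$ for which the following holds whenever $e_0,\dots,e_{t-1}\le e_*$.

Applying (15) to (1) gives $\|\tilde{\mathbf a}_n-\hat{\mathbf a}_n\|_2\le Ce_{n-1}$ for $n\le t$. Next apply (15) to (2), noting that an $\epsilon$-optimal row lies within $\sqrt{\epsilon/\lambda}$ of its minimizer. This gives

$$
e_t\le\frac{C_2}t\sum_{n<t}e_n+C_2\sqrt\epsilon.
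$$

Since $\sum_{n<t}n^{2C_2}\le t^{2C_2+1}/(2C_2)$, induction yields $e_t\le2C_2\sqrt\epsilon\,t^{2C_2}$ as long as this bound is at most $e_*$. Taking $\epsilon=M^{-C}$ with $C$ large makes it at most $\min\{e_*,M^{-\alpha}\}$ for all $t\le M$. The memory bounds follow from the constructions in Theorems 1 and 2. □

## References

[1] L. Wang and Y. Chi, "Stochastic approximation and memory-limited subspace tracking for Poisson streaming data," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, vol. 11, 2010.

[3] Y. Chi, Y. C. Eldar, and R. Calderbank, "PETRELS: Parallel subspace estimation and tracking by recursive least squares from partial observations," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] J. H. Huggins, R. P. Adams, and T. Broderick, "PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference," in *NeurIPS*, 2017.

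[5] H. C. Lie and A. Munteanu, "Data subsampling for Poisson regression with $p$th-root-link," in *NeurIPS*, 2024.

[6] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," in *SODA*, 2023.

[7] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[8] J. E. Moussa, "Minimax separation of the Cauchy kernel," arXiv:1909.06911.

[9] O. Cappé and E. Moulines, "On-line expectation–maximization algorithm for latent data models," *J. R. Stat. Soc. B*, vol. 71, 2009.

[10] R. Zhao, V. Y. F. Tan, and H. Xu, "Online nonnegative matrix factorization with general divergences," arXiv:1608.00075.

[11] "Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$," arXiv:2612.38058, 2026.

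[12] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[13] J. D. Andersson and A. Yehudayoff, "On the space complexity of online convolution," arXiv:2505.00181.

[14] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff, "Streaming complexity of SVMs," arXiv:2007.03633.

[15] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[16] J. Ramanathan and P. Topiwala, "Time-frequency localization and the spectrogram," *Appl. Comput. Harmon. Anal.*, vol. 1, 1994.

[17] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[18] K. Gröchenig, *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[19] S. C. Milne, "Peano curves and smoothness of functions," *Adv. Math.*, vol. 35, 1980.
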